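\documentclass[onecolumn,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tmiss}{T_{\mathrm{miss}}}
\newcommand{\Tsum}{T_{\mathrm{sum}}}
\newcommand{\Tgap}{T_{\mathrm{gap}}}

\begin{document}

\title{Throughput and Reactivity of List-Based Hybrid Caches under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid page cache combines DRAM with non-volatile memory (NVM). It can be managed without counters by dividing the devices into lists and promoting a page by one list on each hit. Adding lists tends to raise throughput and to slow the reaction to a new workload. How close to optimal such a cache gets, how long this takes, and which architecture to use have mainly been studied numerically.

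We give bounds for independent requests, measuring expected performance averaged over requests $T$ to $2T$ from an arbitrary initial state. Let a cache of $m$ pages be one chain of $h$ equal lists, and let the $m$-th most popular page have probability $\Omega(1/m)$. Then the hit ratio is within $O(\log h/h)$ of optimal after $\tilde O(mh^2)$ requests. In the worst case this error has the right order, and no policy, even with unlimited memory, attains it sooner by more than logarithmic factors. For arbitrary popularities $\tilde O(mh^4)$ requests suffice, and the exponent of $h$ cannot be less than $3$. Now let each device hold a fixed fraction of a large cache, and let $\varepsilon$ be small. Under the same $\Omega(1/m)$ assumption, a chain that begins and ends in DRAM comes within $\varepsilon$ of the optimal latency after $\tilde O(m/\varepsilon^2)$ requests. Every flat design, in which the devices work side by side, needs $m^{\Omega(1/\varepsilon)}$ requests in the worst case over these workloads.
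\end{abstract}

\section{Introduction}\label{sec:intro}

NVM is cheaper than DRAM but slower, especially for writes. A page cache built from both should keep the hottest pages in DRAM, keep the next hottest in NVM, and write to NVM rarely. It must find this placement from the requests alone, and find it again whenever popularities change.

Ju, Li, Xu, Chen and Lui \cite{ju} studied this problem with the list-based replacement algorithm of Gast and Van Houdt \cite{gast}. They modeled a \emph{layered} architecture, in which pages climb through NVM into DRAM, and a \emph{flat} one, in which they never move between the devices. Their aim was to balance throughput against \emph{reactivity}, the time that the cache needs to fill with the right pages. They derived the steady state and a mean-field approximation, and drew design guidelines from numerical experiments.

Turning such guidelines into guarantees is difficult for two reasons. First, the steady state has a product form, but this form does not show how far the cache is from optimal. Second, the underlying Markov chain has exponentially many states and very uneven rates. For CLIMB, the case of one page per list, the mixing bound in \cite{li} for Zipf workloads is exponential in $m^2$.

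We bound the performance directly in terms of the rate at which the chain produces entropy. The analysis applies to the exact stochastic system. Below, $m$ is the capacity, $p_m$ is the probability of the $m$-th most popular page, and $\tilde O$ hides logarithms of the parameters, including the number of pages. Requests are independent, and performance after $T$ requests means expected performance averaged over requests $T$ to $2T$. Our contributions are the following.

\begin{itemize}
\item We prove a guarantee for every chain of lists, every popularity distribution and every initial state. After an explicit polynomial time, every top segment of the chain collects almost as many hits as an optimal static cache that is smaller by logarithmically many lists (Theorem~\ref{thm:main}).

\item We determine the worst-case trade-off between throughput and reactivity, up to logarithmic factors, when $p_m=\Omega(1/m)$. A chain of $h$ equal lists reaches error $O(\log h/h)$ after $\tilde O(mh^2)$ requests (Theorem~\ref{thm:latency}), while every policy needs $\Omega(m/\varepsilon^2)$ requests to reach a small error $\varepsilon$ (Theorem~\ref{thm:lower}). Without the assumption on $p_m$ our bounds do not match: the worst-case time for suitably sized chains lies between $\Omega(m/\varepsilon^3)$ and $\tilde O(m/\varepsilon^4)$.

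\item We separate the architectures exponentially. Suppose that $p_m\ge 1/(4m)$ and each device holds a fixed fraction of a large cache. A layered cache with its entry list moved to DRAM comes within a small $\varepsilon$ of the optimal latency, migrations included, after $\tilde O(m/\varepsilon^2)$ requests. Every flat cache needs $m^{\Omega(1/\varepsilon)}$ requests in the worst case, however it is configured (Theorem~\ref{thm:flat}).
\end{itemize}

We describe the architectures in \S\ref{sec:design} and the model in \S\ref{sec:model}. The guarantees are in \S\ref{sec:analysis}, and the lower bounds and guidelines are in \S\ref{sec:lower}. Related work and conclusions follow in \S\ref{sec:related} and \S\ref{sec:conclusion}. The Appendix contains all proofs.

\section{Design Choices and Issues}\label{sec:design}

\subsection{Architectures and Replacement Algorithm}

There are $n$ pages. The cache has $m_D\ge1$ slots of DRAM and $m_N\ge1$ slots of NVM, with $m=m_D+m_N<n$. It is divided into lists $l_1,\dots,l_h$ of sizes $m_1,\dots,m_h\ge1$. Each list resides on one device, and $h_N$ of them are in NVM. The $m_0=n-m$ uncached pages form list $l_0$. We write $\smin$ and $\smax$ for the smallest and largest of $m_1,\dots,m_h$.

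In a \emph{chain}, a requested page in $l_i$ with $0\le i<h$ is exchanged with a uniformly random page of $l_{i+1}$. A hit in $l_h$ changes nothing. This is the algorithm RAND$(\mathbf m)$ of \cite{gast}. We consider three architectures, the first two from \cite{ju}.

\begin{itemize}
\item \emph{Layered:} one chain, with $l_1,\dots,l_{h_N}$ in NVM and the other lists in DRAM.
\item \emph{Flat:} two separate chains, $l_1,\dots,l_{h_N}$ in NVM and $l_{h_N+1},\dots,l_h$ in DRAM. A missed page enters the DRAM chain with probability $\alpha$ and the NVM chain otherwise.
\item \emph{Buffered:} one chain, with $l_1$ in DRAM, $l_2,\dots,l_{h_N+1}$ in NVM, and one or more further lists in DRAM.
\end{itemize}

\subsection{Design Issues}

We address three questions raised in \cite{ju}.
\begin{itemize}
\item How does the number of lists determine throughput and reactivity?
\item Which architecture should be used?
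\item How should a budget be divided between the devices?
\end{itemize}

\section{System Model}\label{sec:model}

\subsection{Workload Model}

Requests are independent, and each asks for page $k$ with probability $p_k$. For the analysis we number the pages so that $p_1\ge\dots\ge p_n\ge0$. Policies do not know this order. An empty slot can be treated as a page of probability zero. The best hit ratio of a cache with $x$ slots is
\[
G^*(x)=\sum\nolimits_{k\le x}p_k ,
\]
which is zero for $x\le0$. Logarithms are natural unless a base is shown, and $x^+=\max(x,0)$.

\subsection{Markov Model}

A state is a partition $\bc=(c_0,\dots,c_h)$ of the pages with $|c_i|=m_i$. Let $\bc(t)$ be the state after $t$ requests and $P$ the transition matrix. Let $ht(i)$ be the number of promotions leading from $l_0$ to $l_i$, so that $ht(i)=i$ in a chain. If $p_n>0$, then $P$ is reversible with respect to
\begin{equation}\label{eq:pi}
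\pi(\bc)\ \propto\ \prod_{i=1}^h\prod_{k\in c_i}p_k^{\,ht(i)}
\end{equation}
\cite{gast,ju}. Indeed, promoting $k$ and demoting $k'$ multiplies the weight by $p_k/p_{k'}$, which is the ratio of the forward and backward transition probabilities.

The probability that the next request falls in $l_i$ is $H_i=\sum_{k\in c_i}p_k$. Let $G=1-H_0$ be the hit ratio and $G_D$ the hit ratio of DRAM. In a chain, the top segment $l_j,\dots,l_h$ has capacity and hit ratio
\[
M_j=\sum\nolimits_{i\ge j}m_i,\qquad G_j=\sum\nolimits_{i\ge j}H_i\qquad(1\le j\le h).
\]

\subsection{Performance Metric}

We use the latency model of \cite{ju}. The read and write times of device $d\in\{D,N\}$ are $T_{d,r}$ and $T_{d,w}$, and the read time of storage is $T_{S,r}$. We assume $T_{D,r}<T_{N,r}<T_{S,r}$ and $T_{D,w}\le T_{N,w}$. A miss that enters device $d$ costs $T_{S,r}+T_{d,w}+T_{d,r}$. A hit on device $d$ costs $T_{d,r}$, unless it exchanges pages between the devices. Such a \emph{migration} costs $T_{N,r}+T_{N,w}+T_{D,r}+T_{D,w}$. Let $L(\bc)$ be the expected cost of the next request.

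Write $\Tsum$ for the sum of the five device times and $\Tmiss=T_{S,r}+T_{D,w}+T_{D,r}$. The \emph{optimal latency} is that of a perfect placement with no NVM writes:
\[
L^*=G^*(m_D)\,T_{D,r}+\big(G^*(m)-G^*(m_D)\big)T_{N,r}+\big(1-G^*(m)\big)\Tmiss .
\]
In every state of every architecture,
\begin{equation}\label{eq:latency}
L-L^*=(\Tmiss-T_{N,r})\big(G^*(m)-G\big)+(T_{N,r}-T_{D,r})\big(G^*(m_D)-G_D\big)+V,
\end{equation}
where $V$ is the extra cost of migrations and of misses that enter NVM. All three terms are nonnegative.

To capture reactivity, we start from an arbitrary state, wait for $T\ge1$ requests, and average over the next $T$. For a function $f$ of the state, put
\[
\avg{f}=\frac1T\sum_{t=T}^{2T-1}E\big[f(\bc(t))\big].
\]
A bound that holds for all initial states applies afresh after every change of the popularities.

\section{Entropy Analysis}\label{sec:analysis}

\subsection{Hit Ratio of a Chain}

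Our main result treats all top segments of a chain at once.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every chain, popularity distribution and initial state. Let $0<\varepsilon\le\smin/m$ and $B=\lceil C\log(2/\varepsilon)\rceil\,\smax$. Suppose that either
\begin{enumerate}
\item[(a)] $\varepsilon\le\smin p_m$ and $T\ge C\,hB\,\varepsilon^{-2}\log(nT)$, or
\item[(b)] $T\ge C\,hm^2\smin^{-1}\,\varepsilon^{-2}\log(nT)$.
\end{enumerate}
Then
\[
\avg{G_j}\ \ge\ G^*(M_j-B)-\varepsilon\qquad\text{for all } j=1,\dots,h .
\]
\end{theorem}

\noindent{\bf Proof:} See Appendix~A. \done

\noindent{\bf Remarks:} Letting $T\to\infty$ in (b) gives the same bound in steady state, with no dependence on $n$. For example, the stationary hit ratio of CLIMB is at least $G^*(m-O(\log m))-1/m$ for every positive popularity distribution.

The proof follows a hot page that lies below many colder ones. Carrying it to the top of the chain would increase the weight \eqref{eq:pi} by a large factor. So either such states are rare, or some exchange along the way is far from detailed balance and produces entropy. Still hotter pages could obstruct this path. We remove them as obstacles by treating all pages above a popularity threshold as identical, and then integrate over the threshold. The result is a bound on the lost hits that is \emph{linear} in the entropy production. Since the total entropy production is bounded, this proves (b). In case (a) the same bound also controls the relative entropy itself, which therefore falls exponentially to a low level. This gives the faster rate.

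\subsection{Latency of Hybrid Caches}

Call a chain \emph{balanced} if $\smax\le2\smin$.

\begin{theorem}\label{thm:latency}
There is an absolute constant $C'$ such that the following holds for every balanced chain with $h\ge2$ and every initial state. Suppose that either
\begin{enumerate}
\item[(a)] $p_m\ge\kappa/m$ for some $\kappa\in(0,1]$, and $T\ge C'mh^2\kappa^{-2}\log(h/\kappa)\log(nT)$, or
\item[(b)] the popularities are arbitrary and $T\ge C'mh^4\log(nT)$, in which case we put $\kappa=1$.
\end{enumerate}
Let $\eta=C'\log(h/\kappa)/h$. Then $\avg{G}\ge G^*(m)-\eta$. In the buffered architecture,
\[
\avg{L}\le L^*+\frac{m}{m_D}\,\eta\,\Tsum .
\]
In the layered architecture the same bound holds after adding $(1-G^*(m))(T_{N,w}+T_{N,r}-T_{D,w}-T_{D,r})$ to the right side.
\end{theorem}

\noindent{\bf Proof:} See Appendix~B. \done

\noindent{\bf Remarks:} The added term is unavoidable in the layered architecture, where every miss enters NVM. In the buffered architecture, the proof shows that only a fraction $O(\eta m/m_D)$ of the requests write to NVM.

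For a Zipf distribution with exponent $\gamma\in(0,1)$, case (a) applies with $\kappa=(1-\gamma)(m/n)^{1-\gamma}$. This exceeds $1/7$ for the setting $\gamma=0.8$, $m/n=0.2$ used in \cite{ju}.

\section{Lower Bounds and Guidelines}\label{sec:lower}

\subsection{Limits on Throughput and Reactivity}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\beta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $n=2m$. For every $T$ and every online policy with $m$ slots, even one with unlimited memory and prefetching, some distribution with $p_m\ge1/(2m)$ gives
\[
\avg{G}\le G^*(m)-\tfrac1{14}\min\big(1,\sqrt{m/T}\big).
\]
\item[(b)] Let $n=2m$. For every chain of $h\ge16$ equal lists, some distribution with $p_m\ge1/(2m)$ gives a stationary hit ratio of at most $G^*(m)-\beta\log h/h$.
\item[(c)] Let $0<\varepsilon\le\beta$, $T\le\beta m/\varepsilon^3$ and $n=m+\lceil2Tm/\varepsilon\rceil$. For every chain, some distribution and initial state give $\avg{G}\le G^*(m)-\varepsilon$.
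\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} See Appendix~C. \done

\noindent{\bf Remarks:} Fix $\kappa\le1/2$. By (b), the hit-ratio error in Theorem~\ref{thm:latency} has the right order. By (a), the time in Theorem~\ref{thm:latency}(a) is within a factor $O(\log^3h\,\log n)$ of what any policy needs to guarantee that error. By (c), chains cannot achieve this speed for all popularities.

\subsection{Limits of the Flat Architecture}

Let $\Tgap=\min(T_{N,r}-T_{D,r},\,\Tmiss-T_{N,r})>0$.

\begin{theorem}\label{thm:flat}
Let $n=2m$. For every flat architecture, with any list sizes and any $\alpha$, and for every $T$, there are a distribution with $p_m\ge1/(4m)$ and an initial state such that
\[
\avg{L}\ \ge\ L^*+\frac{\Tgap}{12}\cdot\frac{m_N}{m}\cdot\frac{\log m}{\log(4mT)} .
\]
\end{theorem}

\noindent{\bf Proof:} See Appendix~D. \done

\noindent{\bf Remarks:} A flat cache therefore needs $T\ge\frac14m^{\,m_N/(12m\varepsilon)-1}$ to guarantee an excess latency of at most $\varepsilon\Tgap$. On the same workloads, with the device times and $m_D/m$ fixed, a balanced buffered cache with $h=\Theta(\varepsilon^{-1}\log(1/\varepsilon))\le m$ lists needs $\tilde O(m/\varepsilon^2)$ requests. The flat cache fails for one of two reasons. A short NVM chain cannot distinguish similar popularities, and a long one traps a page that becomes hot. Ju et al.\ observed a steady-state form of this trapping numerically.

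\subsection{Guidelines}

For workloads with $p_m=\Omega(1/m)$, the theorems suggest the following.
\begin{itemize}
\item If popularities stay fixed for about $T$ requests, with $m\ll T\le m^3$, use about $\sqrt{T/m}$ balanced lists, up to logarithmic factors.
\item Use one chain and place its entry list in DRAM. This keeps the cheap misses of the flat architecture and lets hot pages leave NVM.
\item Divide the budget by minimizing the explicit function $L^*$, which the buffered architecture attains up to the error in Theorem~\ref{thm:latency}. The NVM write time enters only through that error.
\end{itemize}
These are worst-case scaling laws. Our constants are large, so they do not replace numerical evaluation for a given workload and a handful of lists.

\section{Related Work}\label{sec:related}

Gast and Van Houdt \cite{gast} derived the steady state of list-based caches, together with algorithms and computable bounds for the miss ratio, and a mean-field model. Ju et al.\ \cite{ju} extended the model to hybrid caches. Casale \cite{casale} treated non-uniform access costs, and Allmeier and Gast \cite{allmeier} refined the mean-field approximation. Li et al.\ \cite{li} compared policies by accuracy and mixing time. We know of no earlier guarantee for this family that gives near-optimality in polynomial time for all popularities. Filtering pages in DRAM before they reach a slower device is an established idea \cite{qureshi,flashield}. Our contribution to it is the guarantee.

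The closest mathematical work concerns the transposition rule for list update, which is the chain with $m_0=m_1=\dots=m_h=1$. Coester \cite{coester} proved that its stationary search cost is within $1$ of optimal. Mizgerd \cite{mizgerd} proved that its expected cost is within a constant of optimal at every time after $n^{29}$ requests. Like our proof, his uses popularity thresholds, a small perturbation of the distribution, and entropy production. The last tool comes from the theory of hydrodynamic limits \cite{gpv} and of locally stationary distributions \cite{liu}. Those two results do not cover lists of many pages or a large unordered storage tier. Mizgerd's estimate also involves the square root of the entropy production. Our nearly optimal time rests on an estimate that is linear in it, although it holds only on average over a window.

Policies that keep per-page statistics achieve regret of order $\sqrt{mT}$ \cite{paschos}. Theorem~\ref{thm:lower}(a) is a stochastic counterpart of the known regret lower bounds \cite{paschos,sinha}, proved by the standard method of Assouad \cite{tsybakov}.

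\section{Conclusions}\label{sec:conclusion}

Under independent requests with $p_m=\Omega(1/m)$, a balanced chain of lists attains the best worst-case trade-off between time-averaged hit ratio and reactivity, up to logarithmic factors. With its entry list in DRAM it also approaches the optimal hybrid latency, for which flat designs can need exponentially longer. Two questions remain open. One is whether the worst-case time for arbitrary popularities is $\tilde O(m/\varepsilon^3)$. The other is whether our bounds hold at each individual time.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:main}}

We first prove four lemmas, in which $p_n>0$. Fix an integer $K\ge8$ and put
\[
B=(K+1)\smax,\qquad \Lambda=1+\log(1/p_n).
\]

\emph{Entropy production.} For $a,b>0$ let $\Phi(a,b)=(a-b)\log(a/b)\ge0$. This function is jointly convex and homogeneous of degree one, hence subadditive. For a law $\mu$ on states with full support, define
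\[
\D(\mu)=\sum_{\bc}\mu(\bc)\log\frac{\mu(\bc)}{\pi(\bc)},\qquad
\I(\mu)=\sum_{\{\bc,\bc'\}}\Phi\big(\mu(\bc)P(\bc,\bc'),\,\mu(\bc')P(\bc',\bc)\big).
\]
The second sum runs over unordered pairs of states that differ by one exchange. We write $\I=\I(\mu)$ and $\xi=e^{-K/4}+\I$.

\emph{Columns.} Draw $\bc$ from $\mu$. Then draw a uniform page $k_i$ from each $c_i$, $1\le i\le h$, independently. Let $y_i=p_{k_i}$, and let $\nu$ be the law of the \emph{column} $y=(y_1,\dots,y_h)$. For $1\le i<h$, let $y^i$ be $y$ with entries $i$ and $i+1$ swapped. When $y_i>y_{i+1}$, put
\[
g_i(y)=\Big(\nu(y)-\sqrt{y_{i+1}/y_i}\;\nu(y^i)\Big)^+ ,
\]
and for $u>0$ put
\[
J(u)=\sum_{i=1}^{h-1}\ \sum_{y:\ y_i\ge u>y_{i+1}}g_i(y).
\]

\emph{Thresholds.} For a state $\bc$ and $1\le j\le h$, the function
\[
W_j(u)=\sum_{i>j}\frac1{m_i}\sum_{k\in c_i}\Big(1-\frac{p_k}u\Big)^+
\]
is continuous, nondecreasing, and zero for $u\le p_n$. Let $\tau_j=\inf\{u:W_j(u)\ge K\}\in(0,\infty]$. For $\theta>0$ define
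\[
R_j(\theta)=\sum_{i=0}^{j-1}\sum_{k\in c_i}\big(p_k-\max(\tau_j,\theta)\big)^+ .
\]
The two quantities that we want to bound are
\[
\Delta_j=\big(G^*(M_j-B)-G_j\big)^+,\qquad
Z_j=\sum_{k\le M_j}\log p_k-\sum_{i\ge j}\sum_{k\in c_i}\log p_k\ \ge0 .
\]

\begin{lemma}\label{lem:flux}
$\int_0^\infty J(u)\,du\le2\I/\smin$.
\end{lemma}

\begin{lemma}\label{lem:path}
For $1\le a\le j\le h$, we have $E[(y_a-\tau_j)^+]\le4\xi/\smin$.
\end{lemma}

\begin{lemma}\label{lem:storage}
For $0<\theta\le1/m$, we have $E[R_j(\theta)]\le20\xi/(\smin\theta)$.
\end{lemma}

\begin{lemma}\label{lem:det}
In every state and for every $\theta>0$, we have $\Delta_j\le m\theta+R_j(\theta)$. If $\theta\le p_m/2$, then also
\[
\Delta_j\le2R_j(\theta),\qquad Z_j\le\Lambda\big(B+R_j(\theta)/\theta\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:flux}:}
Fix $1\le i<h$. An outcome $(\bc,k_1,\dots,k_h)$ has probability $\mu(\bc)/(m_1\cdots m_h)$. Exchanging $k_i$ and $k_{i+1}$, both in the state and in the sample, is a bijection from the outcomes with column $y$ to those with column $y^i$. Apply subadditivity and sum out the other sampled pages. This gives
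\[
\sum_{y:\,y_i>y_{i+1}}\Phi\big(\nu(y)y_i,\ \nu(y^i)y_{i+1}\big)
\le\frac1{m_i}\sum_{\bc,k,k'}\Phi\Big(\frac{\mu(\bc)p_k}{m_{i+1}},\frac{\mu(\bc')p_{k'}}{m_{i+1}}\Big).
\]
Here $k\in c_i$, $k'\in c_{i+1}$, $p_k>p_{k'}$, and $\bc'$ results from exchanging $k$ and $k'$. Each summand on the right is a term of $\I$, and no term occurs twice, even as $i$ varies. Hence the left sides sum over $i$ to at most $\I/\smin$.

Suppose that $g_i(y)>0$. Then $\nu(y)y_i-\nu(y^i)y_{i+1}\ge y_ig_i(y)$, and the ratio of these two terms is at least $\sqrt{y_i/y_{i+1}}$. So
\[
\Phi\big(\nu(y)y_i,\nu(y^i)y_{i+1}\big)\ge\tfrac12g_i(y)\,y_i\log\frac{y_i}{y_{i+1}}\ge\tfrac12g_i(y)(y_i-y_{i+1}).
\]
The lemma follows because $\int J(u)\,du=\sum_{i}\sum_{y:\,y_i>y_{i+1}}g_i(y)(y_i-y_{i+1})$. \done

\noindent{\bf Proof of Lemma~\ref{lem:path}:}
Fix $u>0$ and let $S=\sum_{i>j}(1-y_i/u)^+$. Given $\bc$, this is a sum of independent variables in $[0,1]$. Its mean is $W_j(u)$, its variance is at most $W_j(u)$, and it is independent of $y_a$. If $\tau_j\le u$, then $W_j(u)\ge K\ge8$, and Chebyshev's inequality gives $\Pr(S\ge K/2\mid\bc)\ge1/2$. Therefore
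\begin{equation}\label{eq:cheb}
\Pr(y_a\ge u\ge\tau_j)\le2\Pr(y_a\ge u,\ S\ge K/2).
\end{equation}

Let $\bar y$ be the truncated column, with entries $\min(y_i,u)$. For $z\in(0,u]^{h-1}$ and $1\le i\le h$, put
\[
z\oplus i=(z_1,\dots,z_{i-1},u,z_i,\dots,z_{h-1}),\qquad f_i(z)=\Pr(\bar y=z\oplus i).
\]
Only finitely many $z$ matter. For $i<h$, let $r_i(z)=0$ if $z_i=u$. Otherwise let $r_i(z)$ be the sum of $g_i(y)$ over all $y$ with $\bar y=z\oplus i$. For a given $i$, each $y$ with $y_i\ge u>y_{i+1}$ belongs to exactly one $z$. Hence $\sum_{i,z}r_i(z)=J(u)$. We claim that
\begin{equation}\label{eq:step}
f_i(z)\le\sqrt{z_i/u}\;f_{i+1}(z)+r_i(z).
\end{equation}
If $z_i=u$, then $z\oplus i=z\oplus(i+1)$ and equality holds. Otherwise every $y$ with $\bar y=z\oplus i$ has $y_i\ge u>y_{i+1}=z_i$, so $\nu(y)\le\sqrt{z_i/u}\,\nu(y^i)+g_i(y)$. The columns $y^i$ are distinct and have truncation $z\oplus(i+1)$. Summing over $y$ proves \eqref{eq:step}.

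All factors $\sqrt{z_i/u}$ are at most one, so iterating \eqref{eq:step} gives
\[
f_a(z)\le f_h(z)\prod_{i=a}^{h-1}\sqrt{z_i/u}+\sum_{i=a}^{h-1}r_i(z).
\]
The event on the right of \eqref{eq:cheb} says that $\bar y=z\oplus a$ for some $z$ with $\sum_{i\ge j}(1-z_i/u)\ge K/2$. For such $z$ the product is at most $e^{-K/4}$. Summing over these $z$, we obtain
\[
\Pr(y_a\ge u\ge\tau_j)\le2e^{-K/4}\Pr(y_h\ge u)+2J(u).
\]
Now integrate over $u$, using $E[y_h]\le1/m_h$ and Lemma~\ref{lem:flux}. \done

\noindent{\bf Proof of Lemma~\ref{lem:storage}:}
By Lemma~\ref{lem:path}, the lists $l_1,\dots,l_{j-1}$ contribute at most $4m\xi/\smin$. It remains to treat $l_0$.

Put $\tau=\max(\tau_j,\theta)$. It depends only on $c_2,\dots,c_h$, so a miss does not change it. For all $a,b>0$ we have $a\le3b+2\Phi(a,b)$, since $a>3b$ implies $\Phi(a,b)\ge2a/3$. Let $\bc'$ result from exchanging $k\in c_0$ and $k'\in c_1$, and take $a=\mu(\bc)p_k/m_1$ and $b=\mu(\bc')p_{k'}/m_1$. Multiply the inequality by $(1-\tau/p_k)^+\le1$ and sum over $\bc,k,k'$. Each term of $\I$ occurs at most twice, so
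\[
E\Big[\sum_{k\in c_0}(p_k-\tau)^+\Big]\le3E\big[H_0\,(1-\tau/y_1)^+\big]+4\I
\le\frac3\theta E\big[(y_1-\tau_j)^+\big]+4\I .
\]
By Lemma~\ref{lem:path} this is at most $12\xi/(\smin\theta)+4\xi$. Since $\smin\le m\le1/\theta$, the total is at most $20\xi/(\smin\theta)$. \done

\noindent{\bf Proof of Lemma~\ref{lem:det}:}
Let $U=c_j\cup\dots\cup c_h$, and define
\[
X(u)=|\{k\notin U:p_k\ge u\}|,\qquad Y(u)=|\{k\in U:p_k<u\}|,\qquad F=\min(X,Y).
\]
Then $F\le m$, and $F$ vanishes outside $(p_n,1]$. The number of pages with $p_k\ge u$ is $M_j-Y(u)$ inside $U$ and $X(u)+M_j-Y(u)$ in total. Integrating these counts gives
\begin{equation}\label{eq:layer}
Z_j=\int_0^\infty\frac{F(u)}u\,du,\qquad
G^*(M_j-B)-G_j=\int_0^\infty\min(X,Y-B)\,du .
\end{equation}
The second identity requires $M_j\ge B$. If $M_j<B$, then $\Delta_j=0$ and the claims about $\Delta_j$ are trivial. Also,
\begin{equation}\label{eq:tail}
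\int_{\max(\tau_j,\theta)}^\infty F\,du\le\int_{\max(\tau_j,\theta)}^\infty X\,du=R_j(\theta).
\end{equation}

For every finite $v\le\tau_j$ we have $W_j(v)\le K$, and hence
\begin{equation}\label{eq:cold}
\sum_{k\in U}(1-p_k/v)^+\le m_j+\smax W_j(v)\le B.
\end{equation}
This says that $\int_0^v(Y-B)\,du\le0$. By \eqref{eq:layer}, it follows that $\Delta_j\le\int_{\tau_j}^\infty F\,du$. Together with \eqref{eq:tail}, this gives $\Delta_j\le m\theta+R_j(\theta)$.

Now let $\theta\le p_m/2$. For $u\le p_m$, at least $m\ge M_j$ pages have $p_k\ge u$, so $X\ge Y$. Thus $F=Y$ is nondecreasing on $(0,2\theta]$. If $\tau_j<\theta$, then \eqref{eq:tail} gives $\theta F(\theta)\le R_j(\theta)$, and so
\begin{equation}\label{eq:middle}
\int_{\tau_j}^\theta F\,du\le R_j(\theta),\qquad
\int_{\tau_j}^\theta\frac Fu\,du\le(\Lambda-1)\frac{R_j(\theta)}\theta .
\end{equation}
Whether or not $\tau_j<\theta$, we conclude from \eqref{eq:tail} and \eqref{eq:middle} that $\Delta_j\le2R_j(\theta)$ and $\int_{\tau_j}^\infty F\,du/u\le\Lambda R_j(\theta)/\theta$.

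Finally, let $v=\min(\tau_j,1)$. For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$. Using \eqref{eq:cold},
\[
\int_0^{\tau_j}\frac Fu\,du\le\sum_{k\in U}\Big(\log\frac v{p_k}\Big)^+\le\Lambda\sum_{k\in U}\Big(1-\frac{p_k}v\Big)^+\le\Lambda B .
\]
This proves the bound on $Z_j$. \done

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Let $K=\lceil C\log(2/\varepsilon)\rceil-1$. Note that $\varepsilon\le1/h$. For large $C$ we have
\[
K\ge\max(8,\log h),\qquad e^{-K/4}\le\varepsilon^3/C,\qquad T\ge16/\varepsilon .
\]
The constants hidden in $O(\cdot)$ below are absolute and do not depend on $C$.

\emph{Step 1: positive popularities.} Replace $p_k$ by $(1-\zeta)p_k+\zeta/n$, where $\zeta=1/(2T^2)$. This preserves the order of the pages and changes the probability of any set of pages by at most $\zeta$. The first $2T$ requests can be coupled to agree except with probability $2T\zeta$. So $G^*(M_j-B)-\avg{G_j}$ changes by at most $(2T+2)\zeta\le\varepsilon/2$. It now suffices to prove $\avg{\Delta_j}\le\varepsilon/2$ for the new distribution. It has $\Lambda=O(\log(nT))$, and in case (a) it has $p_m\ge\varepsilon/(2\smin)$.

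\emph{Step 2: continuous time.} Let $\mu_t$ be the law at time $t$ when requests arrive as a Poisson process of rate one. The chain is irreducible, so $\mu_t$ has full support for $t>0$. Differentiating and using reversibility gives the standard identity
\begin{equation}\label{eq:H}
\frac d{dt}\D(\mu_t)=-\I(\mu_t).
\end{equation}
For an integer $r$ with $T\le r<2T$, the density $e^{-t}t^r/r!$ has mean and variance $r+1$. By Chebyshev's inequality it gives mass at least $1/2$ to $[T/2,4T]$. Since $\Delta_j\ge0$,
\begin{equation}\label{eq:poisson}
\avg{\Delta_j}\le\frac2T\int_{T/2}^{4T}E_{\mu_t}[\Delta_j]\,dt .
\end{equation}

\emph{Step 3: the available entropy.} Let $\bc^*$ be the state in which popularity increases along the chain. By \eqref{eq:pi}, $\log(\pi(\bc^*)/\pi(\bc))=\sum_jZ_j\ge0$. There are at most $n^m$ states, so $\pi(\bc^*)\ge n^{-m}$. Using $\log n\le\Lambda$ and $Z_j\le m\Lambda$, we get for every law $\mu$
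\begin{equation}\label{eq:budget}
\D(\mu)\le E_\mu\Big[\log\frac1{\pi(\bc)}\Big]\le m\Lambda+\sum_{j=1}^hE_\mu[Z_j]\le2hm\Lambda .
\end{equation}

\emph{Step 4: case (b).} Take $\theta=\varepsilon/(28m)$. By \eqref{eq:H} and \eqref{eq:budget}, $\int_0^\infty\I(\mu_t)\,dt\le2hm\Lambda$. Lemmas~\ref{lem:storage} and~\ref{lem:det} and inequality \eqref{eq:poisson} give
\[
\avg{\Delta_j}\le\frac\varepsilon4+O\Big(\frac m{\smin\varepsilon}\Big)\Big(e^{-K/4}+\frac{hm\Lambda}T\Big)=\frac\varepsilon4+O\Big(\frac\varepsilon C\Big),
\]
where we used $m/\smin\le1/\varepsilon$. This is at most $\varepsilon/2$ for large $C$.

\emph{Step 5: case (a).} Take $\theta=\varepsilon/(4\smin)\le p_m/2\le1/m$. Lemma~\ref{lem:storage} gives $E[R_j(\theta)]\le80\xi/\varepsilon$. Put $t_*=320\,h\smax\Lambda/\varepsilon^2$. By Lemma~\ref{lem:det}, \eqref{eq:budget} and $m\le hB$, every law $\mu$ with full support satisfies
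\[
\D(\mu)\le m\Lambda+hB\Lambda+t_*\xi\le3hB\Lambda+t_*\I(\mu).
\]
Combining this with \eqref{eq:H} and Gronwall's inequality yields
\[
\D(\mu_t)\le3hB\Lambda+2hm\Lambda\,e^{-t/t_*}.
\]
For large $C$, the hypothesis on $T$ implies $T/2\ge Kt_*\ge t_*\log h$. Hence
\[
\int_{T/2}^\infty\I(\mu_t)\,dt\le\D(\mu_{T/2})\le5hB\Lambda .
\]
Since $\Delta_j\le2R_j(\theta)$, inequality \eqref{eq:poisson} now gives
\[
\avg{\Delta_j}\le O\Big(\frac1\varepsilon\Big)\Big(e^{-K/4}+\frac{hB\Lambda}T\Big)=O\Big(\frac\varepsilon C\Big),
\]
which is at most $\varepsilon/2$ for large $C$. \done

\subsection*{B. Proof of Theorem~\ref{thm:latency}}

A balanced chain has $m/(2h)\le\smin\le\smax\le2m/h$. For large $C'$, the corresponding case of Theorem~\ref{thm:main} therefore applies with $\varepsilon=\kappa/(2h)$. Put $b=B+2\smax=O(m\log(h/\kappa)/h)$. Because the $p_k$ are nonincreasing,
\begin{equation}\label{eq:concave}
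G^*(x)-G^*(x-b)\le b/x\qquad\text{for every integer }x\ge1 .
\end{equation}
Taking $j=1$ gives $\avg{G^*(m)-G}\le b/m+\varepsilon$, which proves the first claim.

Let $\eta'=b/m_D+\varepsilon$. In both architectures, the DRAM lists at the top of the chain have at least $m_D-\smax$ slots. Hence $\avg{G^*(m_D)-G_D}\le\eta'$.

Migrations are caused by hits in at most two lists $l_i$. Each of them has $i<h$ and $M_i+\smax\ge m_D$. Applying \eqref{eq:concave} with $x=M_i+\smax$, we obtain
\[
\avg{H_i}=\avg{G_i}-\avg{G_{i+1}}\le G^*(M_i)-G^*(M_i-\smax-B)+\varepsilon\le\eta' .
\]
Thus $\avg V\le2\eta'\Tsum$ in the buffered architecture. In the layered architecture, $V$ also contains the term $H_0(T_{N,w}+T_{N,r}-T_{D,w}-T_{D,r})$, and $\avg{H_0}\le1-G^*(m)+\eta'$. Substituting these bounds in \eqref{eq:latency} completes the proof. \done

\subsection*{C. Proof of Theorem~\ref{thm:lower}}

We use the following lemma here and in Appendix~D.

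\begin{lemma}\label{lem:two}
Let there be $m$ hot and $m$ cold pages, each hot page being $\rho>1$ times as popular as each cold one. In any of the architectures, let $x_i$ be the expected fraction of hot pages in $l_i$ under $\pi$. Then
\[
x_i\le\rho^{ht(i)}x_0,\qquad mx_0=\sum_{i\ge1}m_i(1-x_i),\qquad G^*(m)-E_\pi[G]=\frac{\rho-1}{\rho+1}\,x_0 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:two}:}
Sample one page from $l_0$ and one from $l_i$. By exchanging them in \eqref{eq:pi}, we see that the outcome (cold, hot) is $\rho^{ht(i)}$ times as likely as (hot, cold). This gives the first claim. The second holds because the numbers of uncached hot pages and cached cold pages are equal. Each uncached hot page lowers the hit ratio by $(\rho-1)/((\rho+1)m)$, which gives the third. \done

\noindent{\bf Proof of part (a):}
Let $\delta=\min(1,\sqrt{m/T})/\sqrt{12}$. Group the pages into $m$ pairs and draw independent uniform signs $\omega_1,\dots,\omega_m$. Give the two pages of pair $i$ the probabilities $(1+\omega_i\delta)/(2m)$ and $(1-\omega_i\delta)/(2m)$. Then $G^*(m)=(1+\delta)/2$.

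Fix $t<2T$. Let $A_i\in\{-1,0,1\}$ be the indicator that the first page of pair $i$ is cached at time $t$, minus the same indicator for the second page. Then $G\le\frac12+\frac\delta{2m}\sum_i\omega_iA_i$. The laws of the first $t$ requests under two sign vectors that differ only in $\omega_i$ have relative entropy
\[
\frac{t\delta}m\log\frac{1+\delta}{1-\delta}\le\frac{3t\delta^2}m\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$, so $E[\omega_iA_i]\le1/2$. On average over the signs, the hit ratio is thus at most $G^*(m)-\delta/4$ at every $t<2T$. Some choice of signs therefore has $\avg G\le G^*(m)-\delta/4$, and $4\sqrt{12}<14$. \done

\noindent{\bf Proof of part (b):}
Apply Lemma~\ref{lem:two} with $\rho=2$, so that the loss in hit ratio is $x_0/3$. If $x_0>h^{-1/2}$, we are done. Otherwise $x_i\le1/2$ for all $i\le\frac12\log_2h-1$. Hence $x_0\ge\lfloor\frac12\log_2h-1\rfloor/(2h)$, which is $\Omega(\log h/h)$ for $h\ge16$. \done

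\noindent{\bf Proof of part (c):}
Let $m$ \emph{warm} pages have probability $w/m$ each, where $w\le1/2$. The other $n-m$ pages are \emph{light} and share the remaining probability equally. Start with only light pages in the cache.

Consider the idealized process in which every request for a light page is a miss. In the real process, a cached light page is requested during the first $2T$ steps with probability at most $2Tm/(n-m)\le\varepsilon$. Light pages also contribute at most $\varepsilon$ to $G$. It therefore suffices to show that, in the idealized process, the uncached warm pages have expected total probability at least $3\varepsilon$ at all $t<2T$.

Let $a(t)$ be the expected number of warm pages in $l_1$. This number increases only on a warm miss, and each light request evicts a uniform page of $l_1$. So
\[
a(t+1)\le a(t)+w-(1-w)a(t)/m_1,
\]
and by induction $a(t)\le wm_1/(1-w)$.

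\emph{Case 1: $m_1\ge18\varepsilon m$.} Take $w=1/4$. Then $l_1$ holds at least $2m_1/3$ light pages in expectation, so at least that many warm pages are uncached. Their expected total probability is at least $m_1/(6m)\ge3\varepsilon$.

\emph{Case 2: $m_1<18\varepsilon m$.} Take $w=6\varepsilon$. The expected number of promotions from $l_1$ in $2T$ steps is at most $2T\cdot2wm_1\cdot w/m\le2592\,T\varepsilon^3$. For small $\beta$, both this number and $m_1$ are at most $m/4$. So at least $m/2$ warm pages are uncached in expectation, with total probability at least $w/2=3\varepsilon$. \done

\subsection*{D. Proof of Theorem~\ref{thm:flat}}

\emph{Case 1: $h_N<\log(4mT)/\log m$.} Apply Lemma~\ref{lem:two} with $\rho=1+1/h_N$, for which $p_m\ge1/(2m)$. Every NVM list has $x_i\le e\,x_0$. Hence $mx_0\ge m_N(1-e\,x_0)$, which gives $x_0\ge m_N/(4m)$. It follows that
\[
G^*(m)-E_\pi[G]\ge\frac{m_N}{12\,m\,h_N}.
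\]
By \eqref{eq:latency}, the claimed bound holds when the initial state is drawn from $\pi$. It therefore holds for some fixed initial state.

\emph{Case 2: $h_N\ge\log(4mT)/\log m$.} Let $p_1=1/2$, and give every other page probability $q=1/(4m-2)$. Start with page $1$ in the top NVM list $l_{h_N}$. The other pages are equally popular, so the index of the list holding page $1$ is itself a Markov chain. By \eqref{eq:pi}, it is reversible with weights $w_i=m_i(2m-1)^{ht(i)}$, where $w_0=m$.

By reversibility, the probability that page $1$ is in $l_0$ at any given time is at most
\[
w_0/w_{h_N}\le m^{1-h_N}\le1/(4T).
\]
The page can leave NVM only through $l_0$. So with probability at least $1/2$ it stays in NVM at all times $t<2T$. While it does, $G^*(m_D)-G_D=1/2-q\ge1/3$, because $m\ge2$. By \eqref{eq:latency}, $\avg L\ge L^*+\Tgap/6$, which exceeds the claimed bound. \done

\end{document}
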